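\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{defn}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bx{{\bf x}}
\def\bz{{\bf z}}
\def\cH{{\cal H}}
\def\cR{{\cal R}}
\def\cA{{\cal A}}
\def\cS{{\cal S}}
\def\Rlin{{\cal R}^{\rm lin}}
\def\Rnet{{\cal R}^{\rm net}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Worst-task Learning Rates for Multi-task Regularization Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning rates for regularization networks with a matrix-valued kernel usually concern the error summed over all $m$ tasks. We ask how well a network learns the task on which it does worst. For entrywise bounded kernels and labels, $n$ samples, and a source condition of order $0<r\le1$, we show that the sharp rate is $(m/n)^{2r/(2r+1)}$. No algorithm that is linear in the labels and takes values in the vector-valued reproducing kernel Hilbert space has a better guarantee. The minimax rate is nevertheless smaller by a power of $m$, and is independent of $m$ when $r\le\frac12$. We also determine both rates under a capacity condition and a bound on the noise covariance. With independent noise the network is minimax optimal, and for $r>\frac12$ the rate has a phase transition in the number of tasks. The upper and lower bounds match without logarithmic factors.
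\end{abstract}

\section{Introduction}

Multi-task learning fits several prediction functions together, in the hope that each will profit from the data of the others. The functions are then often used separately. A user of one of them needs a bound on the error of that task, and wants to know whether the other tasks can make it worse.

A standard framework is that of matrix-valued kernels and vector-valued reproducing kernel Hilbert spaces (RKHS) \cite{EMP,MP}. Gui and Zhang \cite{GZ} extended the analysis of Smale and Zhou \cite{SZ} to regularization networks with $m$ tasks and $n$ samples. They bound the kernel and the labels entry by entry, so that every task keeps its scale as $m$ grows, and they impose a source condition of order $\frac12<r\le1$. Their estimate in the RKHS norm bounds the squared error of each task by a multiple of $(m^2/n)^{(2r-1)/(2r+1)}$. For the summed error, rates that are optimal in $n$ go back to Caponnetto and De Vito \cite{CD}. Under entrywise bounds their tradeoff between bias and variance gives $(m^2/n)^{2r/(2r+1)}$. Both estimates require $n\gg m^2$. The more recent optimal rates in \cite{LMMG,MSMGL} include $r<\frac12$. They concern scalar kernels times the identity, and again use the Hilbert norm on the outputs.

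Errors of individual tasks have been studied in more special models. Chai \cite{Chai} analyzed a primary and a secondary task in Gaussian process regression. Sessa et al.\ \cite{SLCK} gave task-wise confidence intervals for a one-parameter family of separable kernels with independent noise. Duan and Wang \cite{DW} and Kim \cite{Kim} proved task-wise guarantees for robust parametric estimators, with a separate sample for each task. Comparisons of joint and separate ridge regression appear in \cite{Ilbert,Solnon}. We know of no sharp rate for the worst task with general matrix-valued kernels and shared inputs, either for the network or for the best algorithm.

This paper determines both. Under the hypotheses of \cite{GZ}, extended to $0<r\le1$, the expected squared error of the worst task has the order
$$
\Bigl(\frac{m^{2r}}{n^{2r}}\Bigr)^{\frac1{2r+1}}\ \mbox{ for the network},\qquad
\Bigl(\frac{m^{(2r-1)_+}}{n^{2r}}\Bigr)^{\frac1{2r+1}}\ \mbox{ for the best algorithm},
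$$
as long as these quantities are below a constant times $1/\log n$. Here $a_+=\max\{a,0\}$. The first rate is also a lower bound for every linear algorithm with values in the RKHS, a class that includes spectral algorithms and networks with arbitrary fixed task weights. The second is attained by solving one weighted network for each task. We then show that the gap is caused by correlation of the noise across tasks, and find both rates at every level of correlation.

Several of our tools come from elsewhere. Giving more weight to a target task is familiar in domain adaptation \cite{BD}, and dominating the covariance operator of one task by that of all tasks resembles the analysis of covariate shift in \cite{MPW}. The lower bound for linear algorithms rests on the classical fact, going back to Sobczyk \cite{Sobczyk}, that Hadamard matrices give subspaces of $\ell_\infty^m$ onto which every projection has norm at least of order $\sqrt m$.

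Section 2 defines the risks and the weighted networks. Section 3 proves the upper bound and Section 4 proves two lower bounds. They are combined in Section 5, where the main results are Theorems \ref{mainA} and \ref{mainB}.

\section{The Worst-task Risk of Multi-task Learning}

Let $X$ be a compact metric space and $K$ a continuous $m\times m$ matrix-valued reproducing kernel on $X$, with RKHS $\cH_K$. The sample $\bz=\{(x_i,y_i):1\le i\le n\}$, $n\ge5$, is drawn independently from a probability measure $\rho$ on $X\times\bR^m$. We write $\bx=(x_1,\dots,x_n)$, $\rho_X$ for the marginal on $X$, and $f_\rho(x)=\bE(y|x)$. The $j$-th component of a function $f$ is $f_j$. The $L^2(\rho_X)$ norm of a scalar or vector-valued function is $\|\cdot\|_\rho$. The regularization network is
\begin{equation}\label{network}
f_{\bz,\lambda}:=\arg\min_{f\in\cH_K}\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_2^2+\lambda\|f\|_K^2 .
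\end{equation}

Put $\phi_j(x):=K(\cdot,x)e_j$, so that $f_j(x)=\langle f,\phi_j(x)\rangle_K$ and $\|\phi_j(x)\|_K^2=K_{jj}(x,x)$. Define positive operators on $\cH_K$ by
$$
T_j:=\int_X\phi_j(x)\otimes\phi_j(x)\,d\rho_X(x),\quad
\hat T_j:=\frac1n\sum_{i=1}^n\phi_j(x_i)\otimes\phi_j(x_i),\quad
T:=\sum_{j=1}^mT_j,\quad \hat T:=\sum_{j=1}^m\hat T_j .
$$
Then $\|f_j\|_\rho^2=\langle T_jf,f\rangle_K$. If $\iota$ is the canonical map from $\cH_K$ to $L^2_\rho(X,\bR^m)$, then $T=\iota^*\iota$, and $L_K:=\iota\iota^*$ is the integral operator with kernel $K$. We use $\preceq$ for the order of self-adjoint operators and abbreviate $T+tI$ to $T+t$.

Fix $0<r\le1$, $R\ge1$, $1\le\tau\le m$ and $0<p\le1$. We call $(K,\rho)$ {\bf admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $K_{jj}(x,x)\le1$ for all $j$ and $x$, and $\|y\|_\infty\le1$ almost surely.
\item[(A2)] $f_\rho=L_K^rg$ for some $g$ with $\|g\|_\rho\le R$.
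\item[(A3)] ${\rm Cov}(y|x)\preceq\tau I$ for almost every $x$.
\item[(A4)] $\tr\bigl(T_j(T_j+t)^{-1}\bigr)\le t^{-p}$ for all $j$ and all $t>0$.
\end{enumerate}
The first two are the quantitative hypotheses of \cite{GZ}, with the bounds on the kernel and the labels normalized to one. Condition (A1) implies (A3) with $\tau=m$ and (A4) with $p=1$, so these values impose nothing further. If the labels are conditionally uncorrelated, (A3) holds with $\tau=1$. Condition (A4) is the usual capacity condition on each scalar kernel $K_{jj}$.

\begin{defn}
The {\bf worst-task risk} of an algorithm $\bz\mapsto\hat f$ is
$$
\cR(\hat f,\rho):=\max_{1\le j\le m}\bE\|\hat f_j-f_{\rho,j}\|_\rho^2 .
$$
An algorithm is {\bf linear in $\cH_K$} if $\hat f=\sum_{i=1}^nM_i(\bx)y_i$, where the linear maps $M_i(\bx):\bR^m\to\cH_K$ may depend on $K$ and $\bx$ in any measurable way. With suprema restricted to admissible pairs, and $X$ varying together with $K$, set
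$$
\cR^*:=\sup_K\inf_{\hat f}\sup_\rho\cR(\hat f,\rho),\qquad
\Rnet:=\inf_{\lambda>0}\sup_{K,\rho}\cR(f_{\bz,\lambda},\rho).
$$
Define $\Rlin$ like $\cR^*$, with the infimum taken over algorithms that are linear in $\cH_K$.
\end{defn}

Clearly $\cR^*\le\Rlin\le\Rnet$. One family of algorithms will give all the upper bounds.

\begin{defn}
Let $1\le\theta\le\tau$ and $t>0$. For each task $j$, put $W_j:=I+(\theta-1)e_je_j^T$ and define the {\bf weighted network}
\begin{equation}\label{weighted}
f^{[j]}:=\arg\min_{f\in\cH_K}\frac1n\sum_{i=1}^n(f(x_i)-y_i)^TW_j(f(x_i)-y_i)+\theta t\|f\|_K^2 .
\end{equation}
The algorithm $\hat f^{\theta,t}$ returns $(f^{[1]}_1,\dots,f^{[m]}_m)^T$.
\end{defn}

For $\theta=1$ this is the network $f_{\bz,t}$. For $\theta>1$ it is still linear in the labels, but its output need not belong to $\cH_K$. Our bounds are expressed through the functions
\begin{equation}\label{AS}
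\cA_\theta(t):=R^2t\,\omega_\theta(t),\qquad
\cS_\theta(t):=\frac{\tau}{\theta n}\,t^{-p},\qquad
\omega_\theta(t):=\begin{cases}t^{2r-1},&r\le\frac12,\\ (\theta t+m/n)^{2r-1},&r>\frac12.\end{cases}
\end{equation}
Note that $\cA_\theta$ is increasing and $\cS_\theta$ is decreasing.

\section{Upper Bounds for Weighted Regularization Networks}

We use one concentration result, a standard consequence of the Bernstein inequality for operators. It is stated in \cite[Lemma 3.6]{RCR} for $t\le\|\bE\,\xi\otimes\xi\|$, and is trivial for larger $t$.

\begin{lemma}\label{concentration}
There is an absolute constant $c_0\ge1$ with the following property. Let $\xi_1,\dots,\xi_N$, $N\ge4$, be independent copies of a random vector $\xi$ in the unit ball of a separable Hilbert space. If $0<\delta<1$ and $t\ge\frac{c_0}N\log\frac N\delta$, then with confidence $1-\delta$,
$$
\frac1N\sum_{i=1}^N\xi_i\otimes\xi_i+t\succeq\frac12\bigl(\bE\,\xi\otimes\xi+t\bigr).
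$$
\end{lemma}

In this section $(K,\rho)$ is admissible, $j$ and $\theta\in[1,\tau]$ are fixed, and
\begin{equation}\label{range}
\frac{c_1\log n}{n}\le t\le1,\qquad c_1:=6c_0 .
\end{equation}
In particular $t\ge1/n$.

\subsection{Error Decomposition}

Let $\Phi_i:\bR^m\to\cH_K$ be given by $\Phi_iv=K(\cdot,x_i)v$, and put $\lambda:=\theta t$. The normal equation of (\ref{weighted}) gives
$$
f^{[j]}=B^{-1}\frac1n\sum_{i=1}^n\Phi_iW_jy_i,\qquad
B:=\frac1n\sum_{i=1}^n\Phi_iW_j\Phi_i^*+\lambda=\hat T+(\theta-1)\hat T_j+\lambda .
$$
Since $\hat T\succeq\hat T_j\succeq0$, we have
\begin{equation}\label{twobounds}
B\succeq\hat T+\lambda\qquad\mbox{and}\qquad B\succeq\theta(\hat T_j+t).
\end{equation}
The function $\bar f:=\bE(f^{[j]}|\bx)$ solves (\ref{weighted}) with each $y_i$ replaced by $f_\rho(x_i)$, and
\begin{equation}\label{decomposition}
\bE\|f^{[j]}_j-f_{\rho,j}\|_\rho^2=\bE\|\bar f_j-f_{\rho,j}\|_\rho^2+\bE\|f^{[j]}_j-\bar f_j\|_\rho^2 .
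\end{equation}
We refer to these two terms as the {\bf approximation error} and the {\bf sampling error}.

The operator $\hat T+\lambda$ need not be comparable to $T+\lambda$ when $\lambda<m/n$. We therefore use concentration only for the $j$-th task. Consider the event
$$
\Omega:=\{T_j+t\preceq4(\hat T_j+t)\}.
$$
For a fixed $i$, apply Lemma \ref{concentration} with $\delta=n^{-2}$ to the $n-1$ vectors $\phi_j(x_k)$, $k\ne i$. This is allowed by (\ref{range}). As $\hat T_j$ dominates half of their empirical second moment operator,
\begin{equation}\label{bad}
\bP(\Omega^c|x_i)\le n^{-2},\qquad1\le i\le n .
\end{equation}

\subsection{Approximation Error}

The other tasks are controlled in expectation by the next lemma, which is in the spirit of the random design analysis of Mourtada and Rosasco \cite{MR}.

\begin{lemma}\label{resolvent}
For $\nu\ge m/n$ and $w\in\cH_K$,
$$
\bE\langle(\hat T+\nu)^{-1}w,w\rangle_K\le2\langle(T+\nu)^{-1}w,w\rangle_K .
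$$
\end{lemma}
\begin{proof}
Let $v=(T+\nu)^{-1}w$ and $\Delta=T-\hat T$. Then $w=(\hat T+\nu)v+\Delta v$, so
$$
\langle(\hat T+\nu)^{-1}w,w\rangle_K\le\langle(\hat T+\nu)v,v\rangle_K+2\langle\Delta v,v\rangle_K+\nu^{-1}\|\Delta v\|_K^2 .
$$
The first term has mean $\langle(T+\nu)v,v\rangle_K=\langle(T+\nu)^{-1}w,w\rangle_K$, and the second has mean zero. The operators $\Phi_i\Phi_i^*$ are independent and positive, with mean $T$ and norm at most $m$. Hence
$$
\bE\|\Delta v\|_K^2\le\frac1n\bE\|\Phi_1\Phi_1^*v\|_K^2\le\frac mn\langle Tv,v\rangle_K\le\nu\langle(T+\nu)v,v\rangle_K ,
$$
which bounds the third term.
\end{proof}

\begin{prop}\label{approximation}
It holds that $\bE\|\bar f_j-f_{\rho,j}\|_\rho^2\le12\,\cA_\theta(t)$.
\end{prop}
\begin{proof}
We use the elementary inequality
\begin{equation}\label{elementary}
\frac{\nu u^a}{u+\nu}\le\nu^a,\qquad u\ge0,\ \nu>0,\ 0<a\le1,
\end{equation}
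and distinguish two cases.

{\it Case $r>\frac12$.} By (A2) and the polar decomposition of $\iota$, we have $f_\rho=\iota w$ with $w=T^{r-1/2}w_0$ and $\|w_0\|_K\le R$. Then $b:=w-\bar f=\lambda B^{-1}w$. Put $\nu=\lambda+m/n$. On $\Omega$, the two inequalities (\ref{twobounds}) give
$$
\|b_j\|_\rho^2\le\frac4\theta\langle Bb,b\rangle_K=4t\lambda\langle B^{-1}w,w\rangle_K
\le4t\lambda\langle(\hat T+\lambda)^{-1}w,w\rangle_K\le4t\nu\langle(\hat T+\nu)^{-1}w,w\rangle_K .
$$
The last step holds because $\lambda/(u+\lambda)$ is nondecreasing in $\lambda$. By Lemma \ref{resolvent} and (\ref{elementary}), the mean of the right-hand side is at most $8tR^2\nu^{2r-1}=8\cA_\theta(t)$.

On $\Omega^c$ we use $\|b_j\|_\rho^2\le\|b\|_K^2\le\|w\|_K^2\le R^2m^{2r-1}$. By (\ref{bad}), this event contributes at most
$$
n^{-2}R^2m^{2r-1}\le n^{-1}R^2(m/n)^{2r-1}\le\cA_\theta(t).
$$

{\it Case $r\le\frac12$.} Let $f^\circ:=\iota^*(L_K+t)^{-1}f_\rho\in\cH_K$ and
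$$
Q:=\frac1n\sum_{i=1}^n\|f^\circ(x_i)-f_\rho(x_i)\|_2^2+t\|f^\circ\|_K^2 .
$$
By (A2) and (\ref{elementary}),
\begin{equation}\label{EQ}
\bE Q=\|f^\circ-f_\rho\|_\rho^2+t\|f^\circ\|_K^2=t\langle(L_K+t)^{-1}f_\rho,f_\rho\rangle_\rho\le R^2t^{2r}=\cA_\theta(t).
\end{equation}
Let $J$ be the objective in (\ref{weighted}) with labels $f_\rho(x_i)$, and put $b:=f^\circ-\bar f$. The functional $J$ is nonnegative and quadratic, with minimizer $\bar f$. Therefore
$$
\theta\langle(\hat T_j+t)b,b\rangle_K\le\langle Bb,b\rangle_K=J(f^\circ)-J(\bar f)\le J(f^\circ)\le\theta Q .
$$
It follows that $\|b_j\|_\rho^2\le4Q$ on $\Omega$, and that $\|b_j\|_\rho^2\le\|b\|_K^2\le Q/t\le nQ$ always. Each summand of $Q$ depends on at most one $x_i$, so (\ref{bad}) gives $\bE(Q1_{\Omega^c})\le n^{-2}\bE Q$. Thus $\bE\|b_j\|_\rho^2\le5\bE Q$. Since $\|f_j^\circ-f_{\rho,j}\|_\rho^2\le\bE Q$, the approximation error is at most $2(5+1)\bE Q$, and (\ref{EQ}) finishes the proof.
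\end{proof}

\subsection{Sampling Error}

\begin{prop}\label{sampling}
It holds that $\bE\|f^{[j]}_j-\bar f_j\|_\rho^2\le10\,\cS_\theta(t)$.
\end{prop}
\begin{proof}
Let $\Sigma_i={\rm Cov}(y_i|x_i)$. Its diagonal entries are at most $1$ by (A1). For $v\in\bR^m$, split $W_jv$ into its $j$-th coordinate and the rest. By (A3) and $\theta\le\tau$,
$$
v^TW_j\Sigma_iW_jv\le2\theta^2v_j^2+2\tau\sum_{k\ne j}v_k^2\le2\tau\,v^TW_jv .
$$
The covariance operator of $f^{[j]}$ given $\bx$ therefore satisfies
$$
\frac1{n^2}\sum_{i=1}^nB^{-1}\Phi_iW_j\Sigma_iW_j\Phi_i^*B^{-1}\preceq\frac{2\tau}nB^{-1}\preceq\frac{2\tau}{\theta n}(\hat T_j+t)^{-1}.
$$
Hence the sampling error is at most $\frac{2\tau}{\theta n}\bE\tr\bigl(T_j(\hat T_j+t)^{-1}\bigr)$. On $\Omega$ the trace is at most $4t^{-p}$ by (A4), and it never exceeds $1/t\le n$. By (\ref{bad}), its mean is at most $4t^{-p}+1/n\le5t^{-p}$.
\end{proof}

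The two propositions and (\ref{decomposition}) prove the upper bound.

\begin{theorem}\label{upper}
For every admissible $(K,\rho)$, every $1\le\theta\le\tau$ and every $t$ satisfying (\ref{range}),
$$
\cR(\hat f^{\theta,t},\rho)\le12\,\cA_\theta(t)+10\,\cS_\theta(t).
$$
\end{theorem}

\section{Lower Bounds by Kernels on Finite Sets}

We now show that Theorem \ref{upper} is sharp for $\theta=\tau$ among all algorithms, and for $\theta=1$ among algorithms that are linear in $\cH_K$.

In our examples $X$ is finite. We specify vectors $\phi_k(x)$ that span a Euclidean space, and put $K_{kl}(x,x')=\langle\phi_k(x),\phi_l(x')\rangle$. The Euclidean space is then isometric to $\cH_K$ through $w\mapsto f^w$, where $f^w_k(x)=\langle w,\phi_k(x)\rangle$. Admissibility is checked by the following lemma.

\begin{lemma}\label{check}
Let $X$ be finite.
\begin{enumerate}
\item If $f_\rho=f^w$, $Tw=\mu w$ with $\mu>0$, and $\|w\|^2\le R^2\mu^{2r-1}$, then (A2) holds.
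\item If $\sum_{x\in X}\bigl(\rho_X(x)K_{kk}(x,x)\bigr)^p\le1$ for every $k$, then (A4) holds.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first part, $L_Kf^w=\mu f^w$ and $\|f^w\|_\rho^2=\mu\|w\|^2$, so we may take $g=\mu^{-r}f^w$. In the second, write $T_k=\sum_xA_x$ with $A_x=\rho_X(x)\phi_k(x)\otimes\phi_k(x)$, and put $a_x=\tr A_x$. Since $T_k\succeq A_x$,
$$
\tr\bigl(T_k(T_k+t)^{-1}\bigr)\le\sum_x\tr\bigl(A_x(A_x+t)^{-1}\bigr)=\sum_x\frac{a_x}{a_x+t}\le t^{-p}\sum_xa_x^p .
$$
\end{proof}

For the rest of this section, $d$ is a positive integer, $[d]:=\{1,\dots,d\}$, and
\begin{equation}\label{parameters}
t:=d^{-1/p},\qquad c:=4^{-1/p},\qquad\gamma^2:=c\,d\,t\le c\le\tfrac14 .
\end{equation}

\subsection{Arbitrary Algorithms}

The proof uses Assouad's method \cite[Chapter 2]{Tsybakov}. The term $m/n$ in (\ref{AS}) comes from inputs of probability about $1/n$ at which all $m$ tasks are active. Such an input adds about $m/n$ to an eigenvalue of $L_K$ and so weakens the source condition, while it is likely to be absent from the sample.

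\begin{theorem}\label{lowerall}
If $d\le n^p$, then $\cR^*\ge\frac{c^2}{64}\min\{\cA_\tau(t),\cS_\tau(t)\}$.
\end{theorem}
\begin{proof}
Put $(q,\alpha)=(\lfloor\tau\rfloor,\frac1{4n})$ if $r>\frac12$, and $(q,\alpha)=(1,0)$ otherwise. For each $a\in[d]$, the set $X$ contains a point $a$ of mass $\frac1{2d}$ and a point $a'$ of mass $\alpha$. One more point $*$ carries the remaining mass. Define vectors in $\bR^d$ by
$$
\phi_k(a)=\gamma\,1_{\{k\le q\}}e_a,\qquad\phi_k(a')=\sqrt c\,e_a,\qquad\phi_k(*)=0,\qquad1\le k\le m .
$$
Note that $\cS_\tau(t)=d/n$. Let
$$
h^2:=\frac{c^2}4\min\Bigl\{\cA_\tau(t),\frac dn\Bigr\},\qquad w_\sigma:=\frac h\gamma\,\sigma,\quad\sigma\in\{-1,1\}^d .
$$
The measure $\rho^\sigma$ has the marginal just described. At $a$, the first $q$ labels equal one common random sign of mean $h\sigma_a$, and the other labels vanish. At the remaining points, $y=f^{w_\sigma}(x)$. Thus the regression function is $f^{w_\sigma}$.

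We check admissibility. The labels at $a'$ have square $h^2/(dt)\le1/(nt)\le1$, so (A1) holds. The conditional covariance has norm at most $q\le\tau$. The sum in Lemma \ref{check} is at most $d(ct)^p+d(c/n)^p\le\frac12$. Finally, $T=\mu I$ with $\mu=cqt/2+cm\alpha$. If $r>\frac12$ then $\mu\ge\frac c4(\tau t+m/n)$, and otherwise $\mu\le t$. In both cases $\mu^{2r-1}\ge\frac c4\omega_\tau(t)$, whence
$$
\|w_\sigma\|^2=\frac{h^2}{ct}\le\frac c4R^2\omega_\tau(t)\le R^2\mu^{2r-1}.
$$

Let $\sigma$ and $\tilde\sigma$ differ only in coordinate $a$. The corresponding measures differ only over $a$ and $a'$, so their Hellinger affinity is at least
$$
1-\alpha-\frac{1-\sqrt{1-h^2}}{2d}\ge1-\frac1{4n}-\frac{h^2}{2d}\ge1-\frac1{2n}.
$$
The laws $P$ and $\tilde P$ of the samples thus have affinity at least $\frac12$. By the Cauchy--Schwarz inequality, $\int\min(dP,d\tilde P)\ge\frac12\bigl(\int\sqrt{dP\,d\tilde P}\bigr)^2\ge\frac18$. Since $(u-h)^2+(u+h)^2\ge2h^2$ for all real $u$, the average over $\sigma$ of $\bE(\hat f_1(a)-h\sigma_a)^2$ is at least $h^2/8$, for any algorithm $\hat f$. Multiplying by $\frac1{2d}$ and summing over $a$, we find that the average risk of the first task is at least $h^2/16$.
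\end{proof}

\subsection{Linear Algorithms}

In the next example the regression function takes its values in a subspace of $\bR^m$. A linear algorithm with small bias must act roughly as a projection onto that subspace. The subspace is chosen so that every such map amplifies some bounded noise in some coordinate.

\begin{theorem}\label{lowerlin}
Let $\tau\ge2$ and $\tau d\le2n$. Assume one of the following:
\begin{enumerate}
\item[{\rm(I)}] $r\le\frac12$ or $t\ge m/n$;
\item[{\rm(II)}] $r>\frac12$, $t<m/n$ and $R^2(m/n)^{2r-1}\le1$.
\end{enumerate}
Then $\Rlin\ge\frac{c^2}{160}\min\{\cA_1(t),\cS_1(t)\}$. In case {\rm(I)} the bound holds for a separable kernel, even if $\rho_X$ is known.
\end{theorem}
\begin{proof}
{\it Step 1: the kernel.} Let $s$ be the power of two with $\tau/4<s\le\tau/2$. Let $H$ be the normalized Sylvester--Hadamard matrix of order $s$. It is symmetric, $H^2=I$, and its entries are $\pm s^{-1/2}$. Define an $m\times s$ matrix and an $m\times m$ matrix by
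$$
U=\begin{pmatrix}I\\H\\0\end{pmatrix},\qquad
D=\sqrt s\begin{pmatrix}0&H&0\\H&0&0\\0&0&0\end{pmatrix}.
$$
The entries of $D$ lie in $\{-1,0,1\}$. The rows $u_k^T$ of $U$ are unit vectors for $k\le2s$, and
\begin{equation}\label{hadamard}
U^TU=2I,\qquad DU=\sqrt s\,U .
\end{equation}
For $a\in[d]$ put $\phi_k(a)=\gamma\,e_a\otimes u_k\in\bR^d\otimes\bR^s$.

In case (I), take $X=[d]$ and $\alpha=0$. Then $K(a,b)=\gamma^2\delta_{ab}UU^T$ is separable. In case (II), take $\alpha=\frac1{2n}$ and add to $[d]$ a point $x^{\sigma,l}$ for each $\sigma\in\{-1,1\}^d$ and $l\in[s]$, with
$$
\phi_k(x^{\sigma,l})=\sqrt{c/d}\ \sigma\otimes e_l,\qquad1\le k\le m .
$$

{\it Step 2: the measures.} Note that $\cS_1(t)=\tau d/n$. Let
$$
h^2:=\frac{c^2}2\min\Bigl\{\cA_1(t),\frac{\tau d}n\Bigr\}\le\frac{\tau d}{32n}\le\frac1{16}.
$$
For $\sigma\in\{-1,1\}^d$, $l\in[s]$ and $j\in[2s]$, we define a measure $\rho^{\sigma,l,j}$ with regression function $f^w$, where $w=\frac h\gamma\,\sigma\otimes e_l$. Each $a\in[d]$ has mass $(1-\alpha)/d$, and its label is
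$$
y=h\sigma_aUe_l+\tfrac12\xi De_j ,
$$
where $\xi$ is a uniform random sign. In case (II), the point $x^{\sigma,l}$ has mass $\alpha$ and the noiseless label $f^w(x^{\sigma,l})$.

The conditional covariance has norm at most $s/4\le\tau$. The sum in Lemma \ref{check} is at most $d(ct)^p+c^p=\frac12$. By (\ref{hadamard}), $Tw=\mu w$ with $\mu=2(1-\alpha)ct+cm\alpha$. If $r\le\frac12$ then $\mu\le t$. If $r>\frac12$ then $\mu\ge\frac c2(t+m/n)$, in case (I) as well as in case (II). Hence
$$
\|w\|^2=\frac{h^2}{ct}\le\frac c2R^2\omega_1(t)\le R^2\mu^{2r-1}.
$$
The labels on $[d]$ are bounded by $h+\frac12\le1$. In case (II) we have $R^2\omega_1(t)\le2$, so the labels at $x^{\sigma,l}$ equal $\sqrt c\,\|w\|\le c$. All the measures are therefore admissible.

{\it Step 3: bias and variance at one point.} Let $\hat f$ be linear in $\cH_K$. Fix $\bx\in[d]^n$. Call $a\in[d]$ light if it occurs at most $2n/d$ times in $\bx$, and fix a light point $a$. Every function in $\cH_K$ takes its value at $a$ in the range of $U$. Thus
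$$
\hat f(a)=U\sum_{i=1}^nG_iy_i
$$
for some $s\times m$ matrices $G_i$ that do not depend on $(\sigma,l,j)$. Put
$$
G:=\sum_{i:\,x_i=a}G_i,\qquad\beta:=\frac1s\tr(GU).
$$
Given $\bx$, the bias of $\hat f_l(a)$ under $\rho^{\sigma,l,j}$ is $h\sum_i\sigma_{x_i}(G_iU)_{ll}-h\sigma_a$. This is a linear form in $\sigma$ in which $\sigma_a$ has the coefficient $h((GU)_{ll}-1)$. Averaging its square over $\sigma$ and then over $l$ gives at least
\begin{equation}\label{bias}
\frac{h^2}s\sum_{l=1}^s\bigl((GU)_{ll}-1\bigr)^2\ge h^2(1-\beta)^2 .
\end{equation}
The conditional variance of $\hat f_j(a)$ is
$$
\frac14\sum_{i=1}^n(UG_iD)_{jj}^2\ge\frac d{8n}(UGD)_{jj}^2 ,
$$
where we kept the terms with $x_i=a$ and used the Cauchy--Schwarz inequality. By (\ref{hadamard}),
$$
\sum_{j=1}^{2s}(UGD)_{jj}=\tr(UGD)=\tr(GDU)=s^{3/2}\beta .
$$
The average of the variance over $j\in[2s]$ is consequently at least
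\begin{equation}\label{variance}
\frac d{8n}\cdot\frac{s\beta^2}4\ge\frac{\tau d}{128n}\beta^2\ge\frac{h^2\beta^2}4 .
\end{equation}
For every real $\beta$, we have $(1-\beta)^2+\beta^2/4\ge1/5$. On average over $(\sigma,l,j)$, the conditional mean squared errors of $\hat f_l(a)$ and $\hat f_j(a)$ thus add up to at least $h^2/5$.

{\it Step 4: summation.} At least $d/2$ points are light, and each has mass at least $\frac1{2d}$. Every $\bx\in[d]^n$ has the same probability under all the measures, and these probabilities sum to $(1-\alpha)^n\ge\frac12$. On average, the risks of tasks $l$ and $j$ under $\rho^{\sigma,l,j}$ therefore add up to at least $h^2/40$. For one of the measures, some task has risk at least $h^2/80$.
\end{proof}

For the network (\ref{network}), no averaging is needed. In this case $G_i=0$ when $x_i\ne a$, and $G=\frac\beta2U^T$. Hence $(GU)_{ll}=\beta$ and $(UGD)_{jj}=\sqrt s\,\beta/2$ for all $l\in[s]$ and $j\in[2s]$. The lower bound then holds for the first task under the single measure $\rho^{\sigma,1,1}$, for all $\lambda$ at once. So it persists if $\lambda$ is chosen for that task with full knowledge of $\rho$.

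\subsection{Universal Kernels}\label{universal}

Gui and Zhang also assume that $K$ is universal and that $\rho_X$ has full support. Our lower bounds on $\cR^*$ and $\Rnet$ remain valid under these assumptions. To see this, delete the points of mass zero and replace $K$ by
$$
K_\eta(x,x'):=K(x,x')+\eta\,\delta_{xx'}\,\rho_X(x)^{-1}I,\qquad\eta>0 .
$$
This kernel is universal. As $L_{K_\eta}=L_K+\eta$, condition (A2) is preserved. We verified the kernel bound in (A1) and the second condition of Lemma \ref{check} with strict inequality, so they hold for small $\eta$. In Theorem \ref{lowerall} all the measures have the same marginal, and the proof is unchanged. For the network, the risk at a fixed $\lambda$ is continuous at $\eta=0$ by the representer theorem.

For $\Rlin$ a qualification is needed, since a universal RKHS on a finite set contains every function. What survives is a bound for algorithms of controlled norm. In case (I), suppose that $\hat f$ is linear in $\cH_{K_\eta}$ and that $\bE\|\hat f\|_{K_\eta}^2\le\Lambda$ under each of the measures. Let $\Pi$ be the orthogonal projection of $L^2_\rho$ onto $\cH_K$. Then $\Pi\hat f$ is linear in $\cH_K$, and $\bE\|\hat f-\Pi\hat f\|_\rho^2\le\eta\Lambda$. For any prescribed $\Lambda$ and small enough $\eta$, the lower bound thus holds for $\hat f$ with half the constant.

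\section{Sharp Learning Rates}

We first give the rates under (A1) and (A2) alone.

\begin{theorem}\label{mainA}
Let $\tau=m$, $p=1$, $0<r\le1$ and $R\ge1$. With absolute constants,
$$
\Rnet\asymp\Rlin\asymp\Bigl(\frac{R^2m^{2r}}{n^{2r}}\Bigr)^{\frac1{2r+1}},\qquad
\cR^*\asymp\Bigl(\frac{R^2m^{(2r-1)_+}}{n^{2r}}\Bigr)^{\frac1{2r+1}}.
$$
Each statement holds whenever its right-hand side is at most $1/(c_1\log n)$.
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the right-hand side in question. Take $\theta=1$ for the first statement and $\theta=m$ for the second, and put $t_*=m/(\theta n\varepsilon)$. Then $\theta t_*\ge m/n$ and $R^2\theta^{(2r-1)_+}t_*^{2r}=\varepsilon$. It follows that $t_*$ satisfies (\ref{range}), that $\cS_\theta(t_*)=\varepsilon$, and that $\varepsilon\le\cA_\theta(t_*)\le2\varepsilon$. Theorem \ref{upper} gives the upper bounds.

For the lower bounds, take $d=\lfloor1/t_*\rfloor$. Then $t=1/d$ lies in $[t_*,2t_*]$, so $\min\{\cA_\theta(t),\cS_\theta(t)\}\ge\varepsilon/2$. If $\theta=m$, then $d\le n$ and Theorem \ref{lowerall} applies. If $\theta=1$ and $m\ge2$, then $md\le n$ and case (I) of Theorem \ref{lowerlin} applies. For $m=1$ the two rates coincide, and we use $\Rlin\ge\cR^*$.
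\end{proof}

The final theorem separates the effect of the number of tasks from that of the noise correlation.

\begin{theorem}\label{mainB}
Let $R=1$, $0<r\le1$, $0<p\le1$ and $2r+p>1$. There is $n_0=n_0(r,p)$ such that the following hold for all $n\ge n_0$ and $1\le\tau\le m\le n$, with constants depending only on $p$.
\begin{itemize}
\item If $r\le\frac12$, then
$$
\Rnet\asymp\Rlin\asymp\Bigl(\frac\tau n\Bigr)^{\frac{2r}{2r+p}},\qquad
\cR^*\asymp\Bigl(\frac1n\Bigr)^{\frac{2r}{2r+p}}.
$$
\item If $r>\frac12$, then
$$
\begin{aligned}
\Rnet\asymp\Rlin&\asymp\Bigl(\frac\tau n\Bigr)^{\frac{2r}{2r+p}}+\Bigl(\frac mn\Bigr)^{\frac{(2r-1)p}{1+p}}\Bigl(\frac\tau n\Bigr)^{\frac1{1+p}},\\
\cR^*&\asymp\tau^{\frac{(2r-1)p}{2r+p}}\Bigl(\frac1n\Bigr)^{\frac{2r}{2r+p}}+\Bigl(\frac mn\Bigr)^{\frac{(2r-1)p}{1+p}}\Bigl(\frac1n\Bigr)^{\frac1{1+p}}.
\end{aligned}
$$
\end{itemize}
The rate of $\cR^*$ is attained by $\hat f^{\tau,t}$, where $t$ solves $\cA_\tau(t)=\cS_\tau(t)$.
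\end{theorem}
\begin{proof}
For $\theta\in\{1,\tau\}$, let $t_\theta$ solve $\cA_\theta(t)=\cS_\theta(t)$, and let $\varepsilon_\theta$ be the common value. Since $\cA_\theta(1)\ge1\ge\cS_\theta(1)$, we have $t_\theta\le1$. Since $\cA_1\le\cA_\tau$ and $\cS_1\ge\cS_\tau$, we have $t_1\ge t_\tau$.

Put $t_0=n^{-\max\{1,2r\}/(2r+p)}\ge1/n$. If $r\le\frac12$, then $t_\tau=t_0$. If $r>\frac12$, then $\tau\le m\le n$ gives
$$
\cA_\tau(t_0/2)\le\frac{t_0}2(nt_0+1)^{2r-1}\le n^{2r-1}t_0^{2r}=\cS_\tau(t_0)\le\cS_\tau(t_0/2),
$$
so $t_\tau\ge t_0/2$. The exponent $\max\{1,2r\}/(2r+p)$ is less than one. Hence $t_1$ and $t_\tau$ satisfy (\ref{range}) for $n\ge n_0(r,p)$, and Theorem \ref{upper} gives
$$
\Rnet\le22\,\varepsilon_1,\qquad\cR^*\le22\,\varepsilon_\tau .
$$

Next take $d=\lfloor t_\theta^{-p}\rfloor$ and $t=d^{-1/p}$. Then $t\ge t_\theta$ and $d\ge t_\theta^{-p}/2$, so $\min\{\cA_\theta(t),\cS_\theta(t)\}\ge\varepsilon_\theta/2$. For $\theta=\tau$ we have $d\le n^p$, and Theorem \ref{lowerall} gives $\cR^*\gtrsim\varepsilon_\tau$. For $\theta=1$ we have $\tau d/n\le\varepsilon_1\le\cA_1(1)\le2$. One of the cases (I) and (II) holds, because $R=1$ and $m\le n$. Theorem \ref{lowerlin} thus gives $\Rlin\gtrsim\varepsilon_1$ when $\tau\ge2$.

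It remains to evaluate $\varepsilon_\theta=\sup_{t>0}\min\{\cA_\theta(t),\cS_\theta(t)\}$. For positive $A$, $b$ and $v$,
$$
\sup_{t>0}\min\{At^b,vt^{-p}\}=A^{\frac p{b+p}}v^{\frac b{b+p}}.
$$
If $r\le\frac12$, then $\cA_\theta(t)=t^{2r}$. If $r>\frac12$, then $\cA_\theta(t)$ is within a factor of two of $\max\{\theta^{2r-1}t^{2r},(m/n)^{2r-1}t\}$. Taking $v=\tau/(\theta n)$ yields the stated formulas. They show that $\varepsilon_1\asymp\varepsilon_\tau$ when $\tau<2$, and in that case $\Rlin\ge\cR^*$ supplies the remaining lower bound.
\end{proof}

We end with some consequences. First, they tell how many tasks a sample can support. In the setting of Theorem \ref{mainA}, let $R=1$ and $m=\lceil n^a\rceil$. The bounds derived from \cite{CD,GZ} tend to zero for $a<\frac12$. In fact $\Rnet\to0$ exactly when $a<1$, and $\cR^*\to0$ exactly when $a(2r-1)<2r$. Sufficiency follows from Theorem \ref{mainA}. For necessity, apply Theorem \ref{lowerlin} with $n$ tasks and $d=1$, padding with zero tasks, and Theorem \ref{lowerall} with $d=n$.

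Second, joint learning can lose or gain a power of $m$, depending on the noise. Take $r=\frac12$ and $p=R=1$. Each $f_{\rho,j}$ then has norm at most one in the RKHS of $K_{jj}$, so separate scalar networks have risk $O(n^{-1/2})$. The rate of the joint network is $\sqrt{\tau/n}$, which is worse by a factor of up to $\sqrt m$. Now take $r>\frac12$ and $\tau=1$. In the proof of Theorem \ref{lowerall} for $\tau=m$, replace the common sign by $m$ independent signs. This gives (A3) with $\tau=1$ and does not change the law of the first task's data. Every algorithm that learns each task from its own labels therefore has worst-case risk $\gtrsim m^{(2r-1)p/(2r+p)}n^{-2r/(2r+p)}$. The joint network keeps the rate $n^{-2r/(2r+p)}$ up to the threshold
$$
m\asymp n^{1-\frac1{2r+p}}.
$$
Beyond this threshold the number of tasks affects every algorithm, although the noise is independent. Throughout the range of Theorem \ref{mainB}, the network is minimax optimal if and only if $\tau$ stays bounded.

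Third, Theorem \ref{lowerlin} needs both linearity and membership in $\cH_K$. The algorithm $\hat f^{\tau,t}$ is linear and optimal. If $r\ge\frac12$ and $\rho_X$ is known, a nonlinear algorithm with values in $\cH_K$ is nearly optimal, by the usual median argument. Split the sample into an odd number $k$ of equal batches. Let $\hat f^1,\dots,\hat f^k$ be the outputs of $\hat f^{\tau,t}$ on the batches, each of worst-task risk at most $\varepsilon$, and set
$$
F(f):=\max_j\ \mathop{\rm median}_{1\le l\le k}\|f_j-\hat f^l_j\|_\rho .
$$
The inequalities of Markov and Hoeffding give $F(f_\rho)\le2\sqrt\varepsilon$ with confidence $1-me^{-k/8}$. Since two majorities intersect, $\max_j\|f_j-f_{\rho,j}\|_\rho\le F(f)+F(f_\rho)$. Let $\tilde f$ minimize $F$, up to $\sqrt\varepsilon$, over $\{f\in\cH_K:\max_j\|f_j\|_\rho\le1\}$, a set that contains $f_\rho$. Then
$$
\bE\max_j\|\tilde f_j-f_{\rho,j}\|_\rho^2\le25\varepsilon+4me^{-k/8}.
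$$
With $k$ of order $\log(mn)$, this is the minimax rate at a sample size smaller by a logarithmic factor.

Finally, our rates are worst-case rates over kernels, and a particular kernel may allow better ones. We have not determined the rates for $r>1$ or $2r+p\le1$, nor for general $\tau$ and $p$ when $m>n$.

\end{document}
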